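# A Short Proof of the Breakdown Theorem for Minimum S-Divergence Estimators of Location

Claude

*Autonomous unpublished manuscript*

**Summary.** Ghosh, Harris, Maji, Basu and Pardo showed that the minimum $S$-divergence functional has asymptotic breakdown point at least $1/2$ at a location model, provided that the two exponents of the divergence are positive and three assumptions on the model and the contamination hold. We prove this theorem in a few lines, using Hölder's inequality and the fact that a weighted average of two numbers is at most their maximum. Of the three assumptions, only a bound on the $L^{1+\alpha}$ norms of the contaminating densities is used. The same argument shows that the constant $1/2$ is exact when the location parameter is unrestricted, and that for $\alpha>0$ the two asymptotic singularity assumptions alone are not sufficient.

## 1. Introduction

The $S$-divergence family of Ghosh et al. (2017) contains the power divergences of Cressie and Read (1984) and the density power divergences of Basu et al. (1998). Its central robustness guarantee is a lower bound of $1/2$ on the asymptotic breakdown point at a location model, under the conditions recalled in Section 3. This is Theorem 7.2 in the manuscript version of that paper, whose numbering we follow, and it is the result proved here.

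The original proof follows an approach also used by Park and Basu (2004). It partitions the sample space in two ways, according to which of the true, contaminating and model densities is largest. It then uses asymptotic singularity to approximate the divergence on each of the four pieces, and compares the two resulting functions of the contamination level.

The closest later work is that of Roy et al. (2023), who extend this approach to general parametric models in their Theorem 3.1. Their Remark 3.4 recovers the value $1/2$ when the contaminating densities belong to the location family, by using Hölder's inequality to verify a hypothesis of that theorem. Roy et al. (2026, Corollary 10) argue similarly for the generalized alpha-beta divergences. These deductions are brief, but each rests on a general breakdown theorem. We bound the contribution of the contaminating density by Hölder's inequality just as they do.

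Our starting point is that, in a location model, minimising the divergence amounts to maximising its cross term. This fact also underlies the observation of Maji et al. (2014) that the $S$-divergence and its logarithmic version give the same location estimator. The idea of studying breakdown through such a term goes back at least to Simpson's (1987) use of the Hellinger affinity.

The simplification comes from bounding the contaminated density pointwise by a maximum of two terms. The inequality is elementary and familiar. Here it removes the need to find the limit of any divergence, or to control the overlap between the true and contaminating densities. The only limit left to establish is that the tail of a fixed integrable function tends to zero.

Section 2 sets up the notation and Section 3 proves the theorem. Section 4, which is not needed for that proof, examines the sharpness of the result. Section 5 closes with comments on its scope.

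## 2. The S-Divergence under the Location Model

Let $\alpha\in[0,1]$ and $\lambda\in\mathbb R$, and put $A=1+\lambda(1-\alpha)$ and $B=\alpha-\lambda(1-\alpha)$, so that $A+B=1+\alpha$. We assume throughout that $A>0$ and $B>0$. For nonnegative functions $u,v\in L^{1+\alpha}(\mathbb R^p)$, the $S$-divergence is

$$
S_{(\alpha,\lambda)}(u,v)=\frac1A\int v^{1+\alpha}-\frac{1+\alpha}{AB}\int u^Av^B+\frac1B\int u^{1+\alpha}. \tag{1}
$$

Write $\|u\|=(\int u^{1+\alpha})^{1/(1+\alpha)}$. Hölder's inequality, with the conjugate exponents $(1+\alpha)/A$ and $(1+\alpha)/B$, states that

$$
\int u^Av^B\le \|u\|^A\,\|v\|^B. \tag{2}
$$

Consider the location family $f_\theta(x)=f(x-\theta)$, $\theta\in\Theta\subseteq\mathbb R^p$, where $f$ is a density in $L^{1+\alpha}$. Define

$$
M=\int f^{1+\alpha}=\|f\|^{A+B}>0,\qquad \rho(u,\theta)=\int u^Af_\theta^B .
$$

For a distribution $H$ with density $h\in L^{1+\alpha}$, the functional $T_{\alpha,\lambda}(H)$ is a minimiser of $S_{(\alpha,\lambda)}(h,f_\theta)$ over $\Theta$. If there are several, any one may be chosen. Since $\int f_\theta^{1+\alpha}=M$ for every $\theta$, only the middle term of (1) varies with $\theta$. Hence

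$$
T_{\alpha,\lambda}(H)\ \text{ maximises }\ \rho(h,\theta)\ \text{ over }\ \theta\in\Theta. \tag{3}
$$

## 3. The Breakdown Point of the Minimum S-Divergence Functional

We need a standard fact about convolutions, and include its proof.

**Lemma 3.1.** *If $u\ge0$ and $\|u\|<\infty$, then $\rho(u,\theta)\to0$ as $|\theta|\to\infty$.*

**Proof:** Let $E=\{x:|x|\ge|\theta|/2\}$. For every $x$, at least one of $x$ and $x-\theta$ lies in $E$. So (2) gives

$$
\rho(u,\theta)\le\|u\mathbf 1_E\|^A\|f\|^B+\|u\|^A\|f\mathbf 1_E\|^B .
$$

Both terms tend to zero, because $u^{1+\alpha}$ and $f^{1+\alpha}$ are integrable. $\square$

Let the true distribution $G$ have density $g=f_{\theta^g}$, with $\theta^g\in\Theta$. Given contaminating densities $k_n$, let $H_{\epsilon,n}$ have density

$$
h_{\epsilon,n}=(1-\epsilon)g+\epsilon k_n,
$$

and put $\theta_n=T_{\alpha,\lambda}(H_{\epsilon,n})$. Breakdown occurs at level $\epsilon$ if $|\theta_n-T_{\alpha,\lambda}(G)|\to\infty$, or equivalently $|\theta_n|\to\infty$, for some admissible sequence $\{k_n\}$. The asymptotic breakdown point $\epsilon^*$ is the infimum of such levels. Ghosh et al. (2017) work under the following assumptions.

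**(BP1)** $\int\min\{f_\theta,k_n\}\to0$, uniformly for $\theta$ in any bounded set.

**(BP2)** $\int\min\{g,f_{\theta_n}\}\to0$ whenever $|\theta_n|\to\infty$.

**(BP3)** $S_{(\alpha,\lambda)}(tk_n,f_\theta)\ge S_{(\alpha,\lambda)}(tf_\theta,f_\theta)$ for all $\theta\in\Theta$ and $0<t<1$, and

$$
\limsup_{n\to\infty}\int k_n^{1+\alpha}\le M. \tag{4}
$$

We use only (4). It implies that $h_{\epsilon,n}\in L^{1+\alpha}$ for all but finitely many $n$, and we discard the exceptions.

**Theorem 3.2.** *Let $A,B>0$, let $g=f_{\theta^g}$ belong to the location model, and let $\{k_n\}$ satisfy (4). Then $\{\theta_n\}$ is bounded for every $0\le\epsilon<1/2$. In particular, $\epsilon^*\ge1/2$ under (BP1)–(BP3).*

**Proof:** Put $c=(1-\epsilon)/(1-2\epsilon)$. The contaminated density is a weighted average of $cg$ and $k_n/2$, so that

$$
h_{\epsilon,n}=(1-2\epsilon)\,cg+2\epsilon\,\frac{k_n}{2}\le\max\Big\{cg,\frac{k_n}{2}\Big\}.
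$$

Therefore $(1-\epsilon)^Ag^A\le h_{\epsilon,n}^A\le c^Ag^A+2^{-A}k_n^A$ pointwise. Together with (3) and (2), this gives

$$
(1-\epsilon)^AM\le\rho(h_{\epsilon,n},\theta^g)\le\rho(h_{\epsilon,n},\theta_n)\le c^A\rho(g,\theta_n)+2^{-A}\|k_n\|^A\|f\|^B. \tag{5}
$$

Suppose that $|\theta_n|\to\infty$ along a subsequence. Along it, the first term on the right tends to zero by Lemma 3.1, and the second has upper limit at most $2^{-A}M$ by (4). Thus $(1-\epsilon)^A\le2^{-A}$, which contradicts $\epsilon<1/2$. $\square$

**Remark 3.1. The two subfamilies:** The density power divergence with $\alpha>0$ is the case $A=1$, $B=\alpha$. The power divergence with $-1<\lambda<0$ is the case $\alpha=0$. In the latter case both sides of (4) equal one, so the theorem applies to every sequence of contaminating densities.

**Remark 3.2. Either half of (BP3) is enough:** Suppose that each $k_n$ lies in $L^{1+\alpha}$. By (1),

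$$
S_{(\alpha,\lambda)}(tk_n,f_\theta)-S_{(\alpha,\lambda)}(tf_\theta,f_\theta)
=\frac{(1+\alpha)t^A}{AB}\{M-\rho(k_n,\theta)\}+\frac{t^{A+B}}{B}\Big\{\int k_n^{1+\alpha}-M\Big\}. \tag{6}
$$

If this is nonnegative for all $0<t<1$, then dividing by $t^A$ and letting $t\to0$ gives $\rho(k_n,\theta)\le M$. The last term of (5) may then be replaced by $2^{-A}M$, and the conclusion follows without (4).

**Remark 3.3. Existence of the minimiser:** As in the original theorem, the definition of $\theta_n$ presupposes a minimiser. One always exists when $\Theta$ is closed. Indeed, $\rho(h,\cdot)$ is continuous, by Hölder's inequality and the continuity of translation in $L^{(1+\alpha)/B}$. It is also nonnegative and vanishes at infinity, so it attains its supremum on $\Theta$.

**Remark 3.4. Discrete location models:** The proofs of Lemma 3.1 and Theorem 3.2 apply unchanged to counting measure on $\mathbb Z^p$, with $\Theta\subseteq\mathbb Z^p$.

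## 4. Sharpness of the Bound: The Role of Assumption (BP3)

Varying the weights in the average gives the exact threshold for breakdown when a contaminating density of fixed shape moves to infinity.

**Proposition 4.1.** *Let $A,B>0$, $\Theta=\mathbb R^p$ and $g=f_{\theta^g}$. Let $k_n(x)=k(x-\xi_n)$, where $k\in L^{1+\alpha}$ is a density and $|\xi_n|\to\infty$. Put*

$$
L=\sup_\theta\rho(k,\theta),\qquad \epsilon_0=\frac{1}{1+(L/M)^{1/A}} .
$$

*Then $\{\theta_n\}$ is bounded if $0<\epsilon<\epsilon_0$, and $|\theta_n|\to\infty$ if $\epsilon_0<\epsilon<1$.*

**Proof:** For $0<t<1$, the density $h_{\epsilon,n}$ is a weighted average of $(1-\epsilon)g/(1-t)$ and $\epsilon k_n/t$. It also dominates both $(1-\epsilon)g$ and $\epsilon k_n$. Arguing as for (5), we obtain

$$
\max\{(1-\epsilon)^AM,\ \epsilon^AL\}\le\rho(h_{\epsilon,n},\theta_n)
\le\Big(\frac{1-\epsilon}{1-t}\Big)^A\rho(g,\theta_n)+\Big(\frac{\epsilon}{t}\Big)^A\rho(k,\theta_n-\xi_n).
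$$

If $|\theta_n|\to\infty$ along a subsequence, Lemma 3.1 gives $(1-\epsilon)^AM\le(\epsilon/t)^AL$. Letting $t\to1$ yields $\epsilon\ge\epsilon_0$.

If $\theta_n$ is bounded along a subsequence, then $|\theta_n-\xi_n|\to\infty$ along it. Lemma 3.1 and the bound $\rho(g,\theta)\le M$ from (2) give $\epsilon^AL\le\{(1-\epsilon)/(1-t)\}^AM$. Letting $t\to0$ yields $\epsilon\le\epsilon_0$. These two implications prove the proposition. $\square$

Assumptions (BP1) and (BP2) always hold in this setting, since any two densities $u,v$ and points $a,b$ satisfy

$$
\int\min\{u(x-a),v(x-b)\}\,dx\le\int_{|x|\ge|a-b|/2}(u+v).
$$

**Example 4.1 (Contamination from the Model):** Take $k=f$. Then $L=M$ by (2), so that $\epsilon_0=1/2$. Condition (4) holds with equality, and the other half of (BP3) follows from (2) and (6). Hence, when $\Theta=\mathbb R^p$, the breakdown point under (BP1)–(BP3) is exactly $1/2$.

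**Example 4.2 (Normal Mean):** Let $f$ and $k$ be the $N_p(0,I)$ and $N_p(0,sI)$ densities. Completing the square gives

$$
\rho(k,\theta)=M\,r(s)^{p/2}\exp\Big\{-\frac{AB|\theta|^2}{2(A+Bs)}\Big\},\qquad r(s)=\frac{(1+\alpha)s^{1-A}}{A+Bs},
$$

so that $L/M=r(s)^{p/2}$. Here $r(1)=1$ and $r'(1)=-A\alpha/(1+\alpha)$. For any $\alpha>0$, a value of $s$ slightly below one therefore gives $\epsilon_0<1/2$, although (BP1) and (BP2) hold. Thus (BP3) cannot be omitted altogether.

If $A>1$, then $\epsilon_0\to0$ as $s\to0$. If $A=1$, the limit is $\{1+(1+\alpha)^{p/2}\}^{-1}$. In this last case the functional is a redescending M-functional, for which the effect of concentrated contamination is familiar from Huber (1984).

## 5. Concluding Remarks

For $A,B>0$, the breakdown theorem at the location model follows from the single chain of inequalities (5). The cross term of the divergence is at least $(1-\epsilon)^AM$ at the true parameter. Under (4) and for $\epsilon<1/2$, it is asymptotically at most $2^{-A}M$ along any diverging sequence of parameters, so such a sequence cannot maximise it.

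The argument uses the fact that $\int f_\theta^{1+\alpha}$ does not depend on $\theta$. Scale models and other general parametric families, which are treated by Roy et al. (2023, 2026), are outside the scope of this paper.

## References

Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika*, **85**, 549–559.

Cressie, N. and Read, T. R. C. (1984). Multinomial goodness-of-fit tests. *Journal of the Royal Statistical Society B*, **46**, 440–464.

Ghosh, A., Harris, I. R., Maji, A., Basu, A. and Pardo, L. (2017). A generalized divergence for statistical inference. *Bernoulli*, **23**, 2746–2783.

Huber, P. J. (1984). Finite sample breakdown of M- and P-estimators. *Annals of Statistics*, **12**, 119–126.

Maji, A., Ghosh, A. and Basu, A. (2014). The logarithmic super divergence and its use in statistical inference. arXiv:1407.3961.

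Park, C. and Basu, A. (2004). Minimum disparity estimation: asymptotic normality and breakdown point results. *Bulletin of Informatics and Cybernetics*, **36**, 19–33.

Roy, S., Sarkar, A., Ghosh, A. and Basu, A. (2023). Asymptotic breakdown point analysis for a general class of minimum divergence estimators. arXiv:2304.07466 (results numbered as in the version dated February 2025).

Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

Simpson, D. G. (1987). Minimum Hellinger distance estimation for the analysis of count data. *Journal of the American Statistical Association*, **82**, 802–807.
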